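# WHICH SPACES ARE SETS OF STRONGLY PROPER OPTIMUMS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to homeomorphism, the sets of strongly proper optimums of multiobjective programs with a Polish feasible set and a continuous objective valued in a given infinite-dimensional separable Banach space $Y$, ordered by a pointed closed convex cone. The answer depends on a single invariant $d\in\{0,1,\dots,\infty\}$ of the ordered space, which equals $\dim Y''/Y$ when the cone is normal. The sets obtained are exactly the $F_{\sigma\delta}$ sets if $d=0$, the complements of the sets of level $2d+1$ in the difference hierarchy over the $G_{\delta\sigma}$ sets if $d$ is finite, and the coanalytic sets if $d=\infty$. All of them already occur for a linear objective on a compact convex set, and different values of $d$ give different classes.

**Key Words**

Multiobjective Programming; Strongly Proper Optimum; Vertex; Quasi-reflexive Space; Difference Hierarchy; Coanalytic Set.

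## INTRODUCTION.

Consider a program

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D\end{array}\right\}$$

whose objective takes values in an ordered Banach space $Y$. Balbás, Jiménez Guerra and Núñez [3] call a feasible point a strongly proper optimum when it becomes a true minimum after an isomorphic change of the space and an enlargement of the ordering cone. These are the solutions to which their sensitivity analysis applies. They remark that there are few of them, and turn to approximation by ideal points (see also [2]). We ask what the set of these solutions can be.

In finite dimension their values form a countable set, as do the vertices of a convex body [12, Theorem 2.2.5]. For infinite-dimensional separable spaces the answer is governed by a number $d$, the *defect* of the order. It is the codimension of $Y$ in the dual of the span of the positive functionals. In the first section we prove that, for a continuous objective on a Polish space, the set of strongly proper optimums is always coanalytic, and that for finite $d$ it has the form

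$$F_0\cap(F_1\cup H_1)\cap\dots\cap(F_d\cup H_d),$$

where the $F_j$ are $F_{\sigma\delta}$ sets and the $H_j$ are $G_{\delta\sigma}$ sets (Theorem 3). The next three sections show that there are no other topological restrictions, even for linear objectives on compact convex sets. The resulting classification is Theorem 10. In particular, for normal cones, the strongly proper optimums of such programs always form a Borel set if and only if $Y$ is quasi-reflexive, and they determine the exact order of quasi-reflexivity (Corollary 12).

For the trivial cone these are results on the vertices of compact convex sets, in the sense of Bohnenblust and Karlin [4]. Extreme points behave differently: by the theorem of Choquet and Haydon [7], they give exactly the nonempty Polish spaces in every infinite-dimensional Banach space. Finite unions of differences, of a lower Borel class, appear in the upper estimate of Choquet, Corson and Klee [5] for exposed points in finite dimension.

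The closest work on the linear side concerns total subspaces of a dual. Davis and Lindenstrauss [6] showed that total non-norming subspaces exist in the dual of every non-quasi-reflexive space. Ostrovskii found, in the separable case, total subspaces of arbitrarily large countable order, also inside a prescribed total subspace [10, Theorems 2.3 and 3.8]. Humphreys and Simpson [8] treated the case of $c_0$ with well-founded trees. Our fourth section owes its basic idea to these constructions. It works under a weaker hypothesis than [10, Theorem 3.8], which requires the *closure* of $Y$ in the dual of that subspace to have infinite codimension. The results just quoted on total subspaces do not distinguish between the finite orders of quasi-reflexivity.

## PRELIMINARIES AND NOTATIONS.

Throughout, $Y$ is an infinite-dimensional separable real Banach space with closed unit ball $B_Y$, ordered by a pointed closed convex cone $Y_+$. We allow $Y_+=\{0\}$. The dual cone is $Y'_+$, and $\mathbb N=\{1,2,\dots\}$. A subset of $Y'$ is *total* if it distinguishes points of $Y$. Since $Y$ is separable, every total set has a countable total subset.

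For the program

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D\end{array}\right\}\qquad(1),$$

with $f:D\to Y$, we denote by $S$ the set of strongly proper optimums, and we put

$$N(x)=\{u\in Y'_+ : u(f(x))\le u(f(z))\text{ for every }z\in D\}.$$

By [3, Lemma 7 and Definition 8], $x\in S$ means that two conditions hold. First, $N(x)$ contains a strictly positive functional. Second, there is a topological isomorphism $T$ of $Y$ onto a space ordered by a pointed closed convex cone, such that $T$ is positive and $Tf(x)\le Tf(z)$ for every $z\in D$.

Besides the basic facts on Borel and analytic sets [9], we use the following results.

*Helly's lemma.* If $X$ is a normed space, $\xi\in X''$ and $\varepsilon>0$, then on any finite subset of $X'$ the functional $\xi$ agrees with some element of $X$ of norm less than $\|\xi\|+\varepsilon$.

*Milman's theorem.* The closed convex hull of a compact subset $L$ of $Y$ is compact, and its extreme points belong to $L$.

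*Assouad's theorem* [1], applied to the real line. There are $m\in\mathbb N$ and a continuous map $\gamma:\mathbb R\to\mathbb R^m$ with $\|\gamma(s)-\gamma(t)\|_2^2\ge|s-t|$ for all $s,t$.

*Lavrentiev's theorem* [9, Theorem 3.9]. A homeomorphism between subsets of two Polish spaces extends to a homeomorphism between $G_\delta$ subsets.

## 1. THE DEFECT OF THE ORDER.

We first note that the sufficient condition of [3, Theorem 9] is also necessary.

**Proposition 1.** A point $x\in D$ belongs to $S$ if and only if $N(x)$ is total.

*Proof.* Let $K$ be the closed convex cone generated by $Y_+$ and $f(D)-f(x)$. Its dual cone is $N(x)$. By the bipolar theorem, $N(x)$ is total if and only if $K$ is pointed. If $x\in S$, then $T$ maps $K$ into a pointed cone, so $K$ is pointed. Conversely, if $K$ is pointed, take for $T$ the identity from $(Y,Y_+)$ onto $(Y,K)$. If $(u_n)$ is a total sequence in $N(x)$ with $\|u_n\|\le1$, then $\sum2^{-n}u_n\in N(x)$ is strictly positive. ∎

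**Definition 2.** Let $V=Y'_+-Y'_+$, with the norm of $Y'$, and define $J:Y\to V'$ by $(Jy)(u)=u(y)$. Since $Y_+$ is closed and pointed, $V$ is total and $J$ is injective. The *defect* of the order is

$$d=\dim(V'/JY)\in\{0,1,\dots,\infty\}.$$

For a Polish space $M$ and an integer $n\ge0$, let $\Gamma_n(M)$ be the family of all sets

$$F_0\cap\bigcap_{j=1}^n(F_j\cup H_j),$$

where the $F_j$ are $F_{\sigma\delta}$ and the $H_j$ are $G_{\delta\sigma}$ in $M$. Let $\Gamma_\infty(M)$ be the family of coanalytic subsets of $M$.

Thus $\Gamma_0$ is the class of $F_{\sigma\delta}$ sets. In the usual terminology, $\Gamma_n$ consists of the complements of the sets of level $2n+1$ in Hausdorff's difference hierarchy over the $G_{\delta\sigma}$ sets.

**Theorem 3.** If $D$ is Polish and $f$ is continuous, then $S\in\Gamma_d(D)$.

*Proof.* Suppose that $x_n\to x$ and that $u_n\in N(x_n)$ converges weak\* to $u$. Then $(u_n)$ is bounded, so $u_n(f(x_n))\to u(f(x))$ and $u\in N(x)$. Closed balls of $Y'$ are weak\* sequentially compact. Hence

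(3.1) for every closed ball $B$ of $Y'$, the set $\{x:N(x)\cap B\ne\emptyset\}$ is closed.

For the same reason, the sets

$$\{(x,y)\in D\times Y:\ |u(y)|\ge1/n\text{ for some }u\in N(x)\text{ with }\|u\|\le1\}$$

are closed. So the pairs $(x,y)$ such that $y\neq0$ and $N(x)$ annihilates $y$ form a $G_\delta$ set. Its projection is $D\setminus S$, and therefore $S$ is coanalytic.

Assume now that $d$ is finite. Then $JY$ is closed, being an operator range of finite codimension. Also $V'$ is separable, and hence so is $V$. Let $\pi:V'\to V'/JY$ be the quotient map, and put

$$Z(x)=\{p\in V':p(u)=0\text{ for every }u\in N(x)\}.$$

We claim that, if $L\subset(V')^k$ is a product of closed balls, then $\{x:Z(x)^k\cap L=\emptyset\}$ is an $F_\sigma$ set. Let $\mathfrak B$ be the countable family of closed balls of $Y'$ with rational radius and centre in a fixed countable dense subset of $V$. Call a finite family $B_1,\dots,B_m\in\mathfrak B$ *good* if, for every choice of $u_i\in B_i\cap V$ and every $(p_1,\dots,p_k)\in L$, some $p_l(u_i)$ is nonzero.

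If $N(x)$ meets every member of a good family, then $Z(x)^k\cap L=\emptyset$. Conversely, suppose that this intersection is empty. By the weak\* compactness of $L$, there are $u_1,\dots,u_m\in N(x)$ such that $\max_{i,l}|p_l(u_i)|$ has a positive minimum on $L$. As $L$ is bounded, sufficiently small members of $\mathfrak B$ containing the $u_i$ form a good family. The claim now follows from (3.1).

Every norm open set $\Omega\subset(V')^k$ is a countable union of such products $L$. Therefore $\{x:Z(x)^k\cap\Omega\ne\emptyset\}$ is a $G_{\delta\sigma}$ set. Linear independence, and linear independence modulo $JY$, are norm open conditions on $k$-tuples. So the sets

$$P_k=\{x:\dim Z(x)\ge k\},\qquad Q_k=\{x:\dim\pi Z(x)\ge k\}$$

are $G_{\delta\sigma}$. By Proposition 1, $x\in S$ if and only if $\pi$ is injective on $Z(x)$. Consequently

$$S=(D\setminus P_{d+1})\cap\bigcap_{k=1}^d\big((D\setminus P_k)\cup Q_k\big).\qquad∎$$

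## 2. PROGRAMS WITH PRESCRIBED STRONGLY PROPER OPTIMUMS.

In this section and the next two, $M$ is a nonempty compact metric space and $A\subset M$.

**Definition 4.** Let $E\subset V$ be a total subspace of countable algebraic dimension. Let $(U_i,v_i)_{i\in I}$ be a countably infinite family, where the $U_i$ are open subsets of $M$ and $(v_i)$ is a bounded family of nonzero vectors of $Y$. For $x\in M$ put

$$I(x)=\{i:x\in U_i\},\qquad E(x)=\{u\in E:u(v_i)=0\text{ for all but finitely many }i\in I(x)\}.$$

We call these data a *system for $A$* if the following conditions hold.

4.1. The space $W=\{w\in E:w(v_i)=0\text{ for every }i\in I\}$ is infinite-dimensional.

4.2. If $x\in A$, then $E(x)$ is total.

4.3. If $x\notin A$, there are distinct indices $i_n\in I(x)$ such that $(v_{i_n})$ converges in norm to a nonzero vector.

**Theorem 5.** Suppose that there is a system for $A$. Then there are a compact convex set $D\subset Y$, a homeomorphic embedding $g:M\to D$ and a strictly positive functional $e$ vanishing on $D$, such that $S=g(A)$ when $f$ is the inclusion of $D$ in $Y$.

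*Proof.* We shall embed $M$ so that every point is a vertex, and then attach small ellipses which destroy the vertices outside $A$.

*The functional $e$.* Let $(u_n)$ span $E$, and write $u_n=u_n^+-u_n^-$ with $u_n^\pm\in Y'_+$. Let $e$ be the sum of a convergent series $\sum\delta_n(u_n^++u_n^-)$ with all $\delta_n>0$. Adding an element of $Y'_+$ if necessary, we may assume $e\ne0$. The closed absolutely convex set

$$B=\{u\in Y':\|u\|\le1,\ e\pm u\in Y'_+\}$$

absorbs each element of $E$. Since $E$ is total, $e$ is strictly positive.

Fix $w_0\in W\setminus\{0\}$ and $b\in Y$ with $e(b)=1$ and $w_0(b)\ne0$. The projection $Py=y-e(y)b$ onto $\ker e$ is injective on $\ker w_0$. This kernel contains the $v_i$ and the limits in 4.3. If $u(b)=0$, then $uP=u$.

The space $W_0=\{w\in W:w(b)=0\}$ is infinite-dimensional. Choose inductively $w_j\in W_0$ and $b_j\in Y$ as follows. Take $w_j$ vanishing at $b_1,\dots,b_{j-1}$ and outside the span of $e,u_1,\dots,u_j,w_1,\dots,w_{j-1}$. Then take $b_j$ annihilated by that span, with $w_j(b_j)=1$. We split this biorthogonal system into two infinite parts, which we rename $(b_j,w_j)_j$ and $(c_k,\bar w_k)_k$. All the $b_j$ and $c_k$ lie in $\ker e$, and each $u\in E$ vanishes at all but finitely many of them.

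*The embedding.* Write $U_i=\{\rho_i>0\}$ with $\rho_i:M\to[0,1]$ continuous. For $l\in\mathbb N$ put

$$K_{i,l}=\{2^{-l}\le\rho_i\le2^{-l+1}\},\qquad O_{i,l}=\{2^{-l-1}<\rho_i<2^{-l+2}\}.$$

For fixed $i$, the $K_{i,l}$ cover $U_i$, and no point lies in more than three of the $O_{i,l}$. Enumerate the pairs $(i,l)$ by $k\in\mathbb N$, and write $K_k$, $O_k$ and $\tilde v_k=Pv_i\ne0$ for the corresponding objects. Let $\chi_k:M\to[0,1]$ be continuous, equal to $1$ on $K_k$ and to $0$ outside $O_k$.

There is a subspace $\mathcal H\subset C(M)$ of countable dimension which separates points, contains the constants and the $\chi_k$, and has the following property:

(5.1) for every $h\in\mathcal H$ and $x\in M$, the function $z\mapsto\|\gamma(h(z))-\gamma(h(x))\|_2^2$ belongs to $\mathcal H$, provided that $h$ is one of a fixed sequence of functions spanning $\mathcal H$.

Indeed, start with a countable separating family containing $1$ and the $\chi_k$. For each function $h$ in it, adjoin the coordinates of $\gamma\circ h$ and the function $\|\gamma\circ h\|_2^2$. Repeat this countably many times, and take the linear span. By Assouad's inequality, and by adding the functions in (5.1) with nonnegative coefficients, we obtain:

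(5.2) for every $h\in\mathcal H$ and $x\in M$ there is $\tilde h\in\mathcal H$ with $\tilde h(x)=0$ and $|h(z)-h(x)|\le\tilde h(z)$ for all $z\in M$.

Let $(h_j)$ span $\mathcal H$, scaled so that $\|h_j\|_\infty\|b_j\|\le2^{-j}$, and define

$$g(x)=\sum_jh_j(x)b_j.$$

Then $w_j\circ g=h_j$, so $g$ is an embedding. Put $W_1=\operatorname{span}\{w_j\}$. Every element of $\mathcal H$ has the form $w\circ g$ with $w\in W_1$, and $u\circ g\in\mathcal H$ for every $u\in E$.

*The feasible set.* For each $k$ choose, in this order:

- $\varphi_k\in W_1$ with $\varphi_k\circ g=\chi_k$;
- $\varepsilon_k\in(0,1/k]$ with $\varepsilon_k\varphi_k\in2^{-k}B$;
- $\eta_k>0$ with $\eta_k\|c_k\|\le1/k$;
- a finite set $Z_k\subset K_k$ such that every point of $g(K_k)$ is within $\varepsilon_k/k$ of $g(Z_k)$.

Put

$$r_k(\theta)=\varepsilon_k\big(\cos\theta\;\tilde v_k+\eta_k(2+\sin\theta)\,c_k\big),$$

$$L=g(M)\cup\{g(z)+r_k(\theta):k\in\mathbb N,\ z\in Z_k,\ \theta\in\mathbb R\}.$$

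We have $\|r_k(\theta)\|\le\kappa\varepsilon_k$, where $\kappa=3+\sup\|\tilde v_k\|$. Hence $L$ is compact. Its closed convex hull $D$ is compact and lies in $\ker e$.

*The inclusion $S\subset g(A)$.* If $y$ is the midpoint of a nondegenerate segment of $D$, then $N(y)$ annihilates the direction of the segment. So every point of $S$ is extreme, and belongs to $L$. If $y=g(z)+r_k(\theta)$ with $z\in Z_k$, then $N(y)$ annihilates the derivative $r_k'(\theta)$. This derivative is nonzero, because $\tilde v_k\neq0$, $\bar w_k(\tilde v_k)=0$ and $\bar w_k(c_k)=1$. Thus $S\subset g(M)$.

Let $x\notin A$. By 4.3, there are $k_n\to\infty$ such that $x\in K_{k_n}$ and $\tilde v_{k_n}\to v\ne0$. Let $u\in N(g(x))$. For $k=k_n$ take $z\in Z_k$ with $\|g(z)-g(x)\|\le\varepsilon_k/k$. Evaluating $u$ at $g(z)+r_k(0)$ and at $g(z)+r_k(\pi)$ gives

$$0\le\pm u(\tilde v_k)+3\|u\|/k.$$

So $u(v)=0$. Hence $N(g(x))$ is not total, and $g(x)\notin S$.

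*The inclusion $g(A)\subset S$.* Let $x\in A$, and let $u\in E(x)$ satisfy $u(b)=0$. The set $F$ of those $k$ for which $x\in O_k$ and $u$ does not vanish at both $\tilde v_k$ and $c_k$ is finite. By (5.2), there is $w^1\in W_1$ with

$$|u(g(z)-g(x))|\le w^1(g(z)-g(x))\qquad(z\in M).$$

Put

$$w^2=\sum_{k:\,x\notin O_k}\varepsilon_k\varphi_k\in B,\qquad w^3=\sum_{k\in F}\eta_k^{-1}\bar w_k,\qquad w=w^1+\kappa\|u\|(w^2+w^3).$$

The functionals $w^1$ and $w^2$ vanish at every $r_k(\theta)$. The function $w^2\circ g$ is nonnegative, vanishes at $x$, and is at least $\varepsilon_k$ on $K_k$ whenever $x\notin O_k$. The functional $w^3$ vanishes on $g(M)$, is nonnegative at every $r_k(\theta)$, and is at least $\varepsilon_k$ there when $k\in F$. Finally, $u(r_k(\theta))=0$ if $x\in O_k$ and $k\notin F$, while $|u(r_k(\theta))|\le\kappa\|u\|\varepsilon_k$ in every case. It follows that

$$|u(y-g(x))|\le w(y-g(x))$$

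for every $y\in L$, and hence for every $y\in D$.

Since $B$ absorbs $w\pm u$, both functionals $\lambda e+w\pm u$ are positive for large $\lambda$. As $e$ vanishes on $D$, both belong to $N(g(x))$. So the span of $N(g(x))$ contains $e$ and every $u\in E(x)$ with $u(b)=0$.

Suppose that all these functionals vanish at $y\in Y$. Then there is $\mu\in\mathbb R$ with $u(y)=\mu u(b)$ for all $u\in E(x)$. By 4.2, $y=\mu b$, and $e(y)=0$ gives $y=0$. Thus $g(x)\in S$. ∎

## 3. FINITE DEFECT.

**Proposition 6.** If $d$ is finite, there is a system for every $A\in\Gamma_d(M)$.

*Proof.* Write $V'=JY\oplus\operatorname{span}\{p_1,\dots,p_d\}$ with $\|p_j\|<1$, and put $p_0=0$. Let $(o_n)$ be dense in $V$, and let $E$ be its span.

*The vectors.* We choose $w_n\in E$ and $z_n,y_{0,n},\dots,y_{d,n}\in Y$ by induction on $n$. Take $w_n$ outside the span of the previous $w_m$, annihilated by $p_1,\dots,p_d$, and vanishing at all previously chosen vectors. Take $z_n$ of norm $3$, annihilated by $o_1,\dots,o_n,w_1,\dots,w_n$. Put $y_{0,n}=0$. For $j\ge1$, apply Helly's lemma to a norm-preserving extension of $p_j$ to $Y'$. This gives $y_{j,n}\in B_Y$ agreeing with $p_j$ on those $2n$ functionals. Every $w_m$ then vanishes at all the chosen vectors.

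Let $0\le j\le d$ and $a\in\mathbb N$. For a finite or infinite set $\alpha=\{n_1<n_2<\dots\}\subset\mathbb N$, define

$$q_{j,a}(\alpha)=Jz_a+(p_j-Jy_{j,a})+\sum_i2^{-i}(Jy_{j,a+n_i}-p_j)\in V'.$$

These elements have the following properties.

(6.1) The number $q_{j,a}(\alpha)(o_m)$ depends on $\alpha$ only through $\alpha\cap[1,m]$, and it is zero if $a\ge m$.

(6.2) If $\alpha$ has $r<\infty$ elements, then $q_{j,a}(\alpha)\in2^{-r}p_j+JY$.

(6.3) If $\alpha$ is infinite, then $q_{j,a}(\alpha)=Jv_{j,a}(\alpha)$, where

$$v_{j,a}(\alpha)=z_a-y_{j,a}+\sum_i2^{-i}y_{j,a+n_i},\qquad1\le\|v_{j,a}(\alpha)\|\le5.$$

Moreover, $\|v_{j,a}(\alpha)-v_{j,a}(\alpha')\|\le2^{1-r}$ if two infinite sets $\alpha,\alpha'$ have the same first $r$ elements.

*The open sets.* Write

$$M\setminus A=\bigcup_{j=0}^d(G_j\setminus H_j),$$

where all the $G_j$ and $H_j$ are $G_{\delta\sigma}$ and $H_0=\emptyset$.

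Every $F_\sigma$ set is a countable disjoint union of differences of closed sets. Consequently, every $G_{\delta\sigma}$ set is a countable disjoint union of $G_\delta$ sets. So $G_j$ is the disjoint union of sets $G_{j,a}=\bigcap_mO_{j,a,m}$, $a\in\mathbb N$, where the $O_{j,a,m}$ are open and decrease with $m$.

Write $M\setminus H_j$ as a decreasing intersection of $F_\sigma$ sets. Split each of these into disjoint differences of closed sets, and list all the pieces as $(\Delta_{j,n})_{n\in\mathbb N}$. Put $\alpha_j(x)=\{n:x\in\Delta_{j,n}\}$. Then

(6.4) $\alpha_j(x)$ is infinite if and only if $x\notin H_j$.

The indicator of $\Delta_{j,n}$ is the pointwise limit, as $m\to\infty$, of continuous functions $\phi_{j,n,m}:M\to[0,1]$.

Let $I$ be the set of all $i=(j,a,m,\beta)$ with $0\le j\le d$, $a,m\in\mathbb N$ and $\beta\subset\{1,\dots,m\}$. Put

$$U_i=\{x\in O_{j,a,m}:|\phi_{j,n,m}(x)-1_\beta(n)|<2/3\text{ for }n\le m\},$$

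$$v_i=v_{j,a}(\beta\cup\{m+1,m+2,\dots\}).$$

Condition 4.1 holds because of the $w_n$. Let $I_{j,a}(x)$ be the set of indices in $I(x)$ that begin with $j,a$. It is infinite exactly when $x\in G_{j,a}$. Also, for each $n_0$,

(6.5) all but finitely many elements of $I_{j,a}(x)$ satisfy $m\ge n_0$ and $\beta\cap[1,n_0]=\alpha_j(x)\cap[1,n_0]$.

Suppose that $x\notin A$. Then $x\in G_{j,a}\setminus H_j$ for some $j,a$. By (6.3), (6.4) and (6.5), the vectors $v_i$ with $i\in I_{j,a}(x)$ converge to $v_{j,a}(\alpha_j(x))\ne0$. This proves 4.3.

Suppose now that $x\in A$, and let $\Lambda=\{j:x\in G_j\}$. For $j\in\Lambda$ we have $x\in H_j$, so $j\ge1$ and $\alpha_j(x)$ is finite. There is exactly one $a$ with $x\in G_{j,a}$; put $q_j=q_{j,a}(\alpha_j(x))$ for this $a$. By (6.2), the $q_j$ with $j\in\Lambda$ are linearly independent modulo $JY$.

Let $u\in\operatorname{span}\{o_1,\dots,o_{n_0}\}$ be annihilated by all these $q_j$. By (6.1), $u(v_i)=0$ for every index with $a\ge n_0$. Only finitely many pairs $(j,a)$ remain. For each of them, either $I_{j,a}(x)$ is finite, or (6.1) and (6.5) give $u(v_i)=q_j(u)=0$ for all but finitely many $i\in I_{j,a}(x)$. Hence $u\in E(x)$.

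Therefore, if $E(x)$ annihilates $y$, then $Jy$ agrees on $E$ with a linear combination of the $q_j$. By density it agrees with that combination on $V$. The independence of the $q_j$ modulo $JY$ forces $Jy=0$, and so $y=0$. This proves 4.2. ∎

## 4. INFINITE DEFECT.

In this section $d=\infty$. Let $J':V''\to Y'$ be the adjoint of $J$. Let $C$ be the norm closure of $J(B_Y)$ in $V'$, and put $R=\bigcup_nnC$.

**Lemma 7.** The following assertions hold.

7.1. The subspace $R$ has infinite codimension in $V'$.

7.2. Let $p_0,\dots,p_{k-1}\in V'$ be linearly independent modulo $R$, let $\Xi\subset Y''$ be finite, and let $\varepsilon>0$. Then there is $\Psi\in V''$ taking any prescribed values at the $p_m$, with $\|J'\Psi\|\le\varepsilon$ and $\xi(J'\Psi)=0$ for every $\xi\in\Xi$.

*Proof.* Suppose that $V'=R+X$ with $X$ finite-dimensional. By Baire's theorem, the closed absolutely convex set $C+B_X$ is a neighbourhood of zero. The usual proof of the open mapping theorem then shows that $(y,p)\mapsto Jy+p$ maps $Y\times X$ onto $V'$. This contradicts $d=\infty$ and proves 7.1.

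Consider on $V''$ the seminorm $q(\Psi)=\|J'\Psi\|$. By the bipolar theorem, the evaluation at $p\in V'$ is $q$-continuous if and only if $p\in R$. The functionals $\Psi\mapsto\xi(J'\Psi)$, $\xi\in\Xi$, are $q$-continuous. Let $X_0$ be their common kernel.

A linear functional on $V''$ which is $q$-continuous on $X_0$ is $q$-continuous everywhere, since it differs from a Hahn–Banach extension by a combination of those functionals. So no nontrivial combination of the $p_m$ is bounded on $\{\Psi\in X_0:q(\Psi)\le\varepsilon\}$. The image of this set under $\Psi\mapsto(\Psi(p_m))_m$ is thus a symmetric convex subset of $\mathbb R^k$ on which no nonzero linear form is bounded. Such a set is all of $\mathbb R^k$. ∎

Let $\mathbb T$ be the tree of finite sequences of positive integers, and let $\mathbb T^*=\mathbb T\setminus\{\emptyset\}$. We write $|s|$ for the length of $s$, $r\preceq s$ if $r$ is an initial segment of $s$, and $\operatorname{ch}(t)$ for the set of immediate successors of $t$.

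**Lemma 8.** There are vectors $a_s\in Y$, $s\in\mathbb T^*$, with $\|a_s\|\le2^{-|s|}$, and a total subspace $E\subset V$ of countable dimension, such that the functions $\hat u(s)=u(a_s)$ have the following properties.

8.1. The space $\{\hat u:u\in E\}$ is the linear span of the indicators of the points of $\mathbb T^*$ and of the sets $\operatorname{ch}(t)$, $t\in\mathbb T$.

8.2. For each $t\in\mathbb T$, zero lies in the weak\* closure of the set of those $u\in E$ for which $\hat u$ is the indicator of a cofinite subset of $\operatorname{ch}(t)$.

*Proof.* Enumerate $\mathbb T$ as $t_0=\emptyset,t_1,t_2,\dots$, so that the predecessor of $t_k$ is $t_{\nu(k)}$ with $\nu(k)<k$. We write $a_k$ for $a_{t_k}$. Let $(y_k)$ be dense in $Y$, and let $(o_k)$ be a total sequence in $V$.

We construct $\xi_m\in Y''$ with restrictions $p_m=\xi_m|_V$, elements $\Psi_{n,l}\in V''$, functionals $u_{n,l,k}\in V$ and the vectors $a_k$. Stage $k\ge1$ consists of four choices.

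(a) Choose $\xi_{k-1}$ vanishing at $o_1,\dots,o_{k-1}$ and at all the $J'\Psi_{n,l}$ and $u_{n,l,m}$ chosen so far. We also require that all the $\Psi_{n,l}$ chosen so far vanish at $p_{k-1}$, and that $p_0,\dots,p_{k-1}$ be independent modulo $R$. This is possible by 7.1: the linear conditions define a subspace of finite codimension in $Y''$, and the restriction map $Y''\to V'$ is onto. Scale $\xi_{k-1}$ so that $\|\xi_{k-1}\|<2^{-|t_{k-1}|-1}$.

(b) For each pair $(n,l)$ with $0\le n<k$ and $1\le l\le k$ that has not yet been treated, use 7.2 to choose $\Psi_{n,l}$ with

$$\|J'\Psi_{n,l}\|\le1/l,\qquad\Psi_{n,l}(p_m)=\delta_{nm},\qquad\xi_m(J'\Psi_{n,l})=0,\qquad(J'\Psi_{n,l})(a_j)=0$$

for $0\le m<k$ and $1\le j<k$.

(c) For $0\le n<k$ and $1\le l\le k$, use Helly's lemma to choose $u_{n,l,k}\in V$ of norm at most $\|\Psi_{n,l}\|+1$ which agrees with $\Psi_{n,l}$ on

$$p_0,\dots,p_{k-1},\quad Ja_1,\dots,Ja_{k-1},\quad Jy_1,\dots,Jy_k.$$

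(d) Use Helly's lemma to choose $a_k$, with $\|a_k\|\le2^{-|t_k|}$, agreeing with $\xi_{\nu(k)}$ on $o_1,\dots,o_k$ and on all the $J'\Psi_{n,l}$ and $u_{n,l,m}$ chosen so far.

By (a) and (b), $\Psi_{n,l}(p_m)=\delta_{nm}$ and $\xi_m(J'\Psi_{n,l})=0$ for all $m$. By (b) and (d), $J'\Psi_{n,l}$ vanishes at every $a_j$. By (a) and (c), $p_m(u_{n,l,k})=\delta_{nm}$ for all $m$. Hence (c) and (d) give

$$u_{n,l,k}(a_j)=\begin{cases}1&\text{if }j\ge k\text{ and }\nu(j)=n,\\0&\text{otherwise.}\end{cases}$$

Let $E$ be the span of the $o_i$ and the $u_{n,l,k}$. The difference $u_{\nu(k),1,k}-u_{\nu(k),1,k+1}$ gives the indicator of $t_k$. It follows that the indicators of the sets $\operatorname{ch}(t)$ are also obtained. For $j\ge i$ we have $o_i(a_j)=\xi_{\nu(j)}(o_i)$, which is zero when $\nu(j)\ge i$. So $\hat o_i$ lies in the span described in 8.1, and 8.1 is proved.

Finally, (c) shows that $u_{n,l,k}\to J'\Psi_{n,l}$ weak\* as $k\to\infty$, and (b) shows that $\|J'\Psi_{n,l}\|\to0$ as $l\to\infty$. This proves 8.2. ∎

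**Proposition 9.** If $d=\infty$, there is a system for every coanalytic set $A\subset M$.

*Proof.* Take $E$ and $(a_s)$ from Lemma 8. By 8.1, there are $a'_s,g_t\in E$ such that $\hat a'_s$ is the indicator of $\{s\}$ and $\hat g_t$ is the indicator of $\operatorname{ch}(t)$. Let $I$ be the set of $s\in\mathbb T^*$ whose first term is even, and put

$$v_s=\sum_{\emptyset\ne r\preceq s}a_r.$$

Then $\|v_s\|\le1$. Also $a'_r(v_s)$ equals $1$ if $r\preceq s$, and $0$ otherwise. In particular $v_s\ne0$, and the functionals $a'_{(n)}$ with $n$ odd verify 4.1.

Let $\Sigma$ be the space of all $\sigma\in\mathbb N^{\mathbb N}$ with even first term. If $A=M$, put $U_s=\emptyset$. Otherwise, write $M\setminus A=\phi(\Sigma)$ with $\phi$ continuous, and put

$$U_s=\big\{x:\operatorname{dist}\big(x,\phi(\{\sigma\in\Sigma:s\preceq\sigma\})\big)<1/|s|\big\}.$$

Then $I(x)\cup\{\emptyset\}$ is a tree. By the continuity of $\phi$, it has an infinite branch if and only if $x\notin A$. Along such a branch $\sigma$, the vectors $v_s$ converge in norm, and $a'_{(\sigma_1)}$ takes the value $1$ at the limit. This proves 4.3.

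Let $x\in A$, and suppose that $E(x)$ annihilates $y$. Every $u\in E$ with $\hat u=0$ belongs to $E(x)$. So, for $u\in E$, the number $u(y)$ depends only on $\hat u$. Put $\alpha_s=a'_s(y)$ and $\beta_t=g_t(y)$. We have three facts.

(9.1) $\alpha_s=\beta_s$ for every $s\in\mathbb T^*$. Indeed, $(a'_s-g_s)(v_r)=\delta_{sr}$, so $a'_s-g_s\in E(x)$.

(9.2) $\alpha_s=0$ if $s\notin I(x)$. Indeed, $a'_s$ then vanishes at $v_r$ for every $r\in I(x)$.

(9.3) If $\alpha_r=0$ for every $r\in\operatorname{ch}(t)$, then $\beta_t=0$. Indeed, every functional in the set described in 8.2 then takes the value $\beta_t$ at $y$.

Thus any $s$ with $\alpha_s\ne0$ belongs to $I(x)$ and has an immediate successor $r$ with $\alpha_r\ne0$. Since there is no infinite branch, all the $\alpha_s$ vanish. By (9.3), all the $\beta_t$ vanish too. By 8.1, $E$ annihilates $y$, and so $y=0$. This proves 4.2. ∎

## 5. THE CLASSIFICATION.

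**Theorem 10.** Let $Y$ be an infinite-dimensional separable Banach space ordered by a pointed closed convex cone, with defect $d$. For a subset $A$ of a nonempty compact metric space $M$, the following assertions are equivalent.

10.1. $A\in\Gamma_d(M)$.

10.2. $A$ is homeomorphic to the set of strongly proper optimums of a program (1) in which $D$ is a nonempty compact convex subset of $Y$, $f$ is the inclusion, and all the points of $D$ minimize the same strictly positive functional.

10.3. $A$ is homeomorphic to the set of strongly proper optimums of a program (1) in which $D$ is Polish and $f:D\to Y$ is continuous.

*Proof.* Propositions 6 and 9 and Theorem 5 show that 10.1 implies 10.2, and clearly 10.2 implies 10.3.

Assume 10.3. By Lavrentiev's theorem, the homeomorphism of $A$ onto $S$ extends to a homeomorphism of a $G_\delta$ set $M_0\subset M$ onto a $G_\delta$ subset of $D$. By Theorem 3, $A\in\Gamma_d(M_0)$. Hence $A=M_0\cap A'$ for some $A'\in\Gamma_d(M)$. The class $\Gamma_d(M)$ is stable under intersection with $G_\delta$ sets, so 10.1 follows. ∎

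Every separable metrizable space embeds in the Hilbert cube, so the theorem describes all the homeomorphism types that occur.

**Corollary 11.** Two ordered spaces as in Theorem 10 give the same homeomorphism types of sets of strongly proper optimums, for the programs in 10.2 or in 10.3, if and only if they have the same defect.

*Proof.* It suffices to show that the classes $\Gamma_n$ are distinct on the Cantor set. They increase with $n$. For finite $n$ they consist of Borel sets, and there are coanalytic sets which are not Borel.

Suppose that $\Gamma_n=\Gamma_{n+1}$ for some finite $n$. The class $\Gamma_{m+1}$ is obtained from $\Gamma_m$ by an operation independent of $m$, so $\Gamma_m=\Gamma_n$ for every finite $m\ge n$. The union of these classes is the algebra generated by the $F_{\sigma\delta}$ sets, as the conjunctive normal form shows. So $\Gamma_n$ is closed under complements.

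On the other hand, the universal $F_{\sigma\delta}$ and $G_{\delta\sigma}$ sets [9, Theorem 22.3] give a set $\mathcal U\in\Gamma_n(2^{\mathbb N}\times2^{\mathbb N})$ whose sections are all the members of $\Gamma_n(2^{\mathbb N})$. The set $\{x:(x,x)\in\mathcal U\}$ belongs to $\Gamma_n$, and its complement is not a section of $\mathcal U$. This is a contradiction. ∎

**Corollary 12.** Let $Y$ be as in Theorem 10, and suppose that $Y_+$ is normal. Consider all the programs (1) in which $D\subset Y$ is compact and convex and $f$ is the inclusion.

12.1. The set $S$ is always $F_{\sigma\delta}$ if and only if $Y$ is reflexive.

12.2. For finite $n$, the set $S$ always belongs to $\Gamma_n(D)$ if and only if $\dim Y''/Y\le n$.

12.3. The set $S$ is always Borel if and only if $Y$ is quasi-reflexive.

*Proof.* The dual of a normal cone generates $Y'$ [11, Chapter V, §3]. So $V=Y'$ and $d=\dim Y''/Y$. The sufficiency of each condition follows from Theorem 3. For the necessity, apply Theorem 5 with Proposition 6 or 9, taking for $M$ the Cantor set. Choose $A\in\Gamma_d(M)\setminus\Gamma_n(M)$ when $d>n$, or a non-Borel coanalytic set $A$ when $d=\infty$, and use the equality $A=g^{-1}(S)$. ∎

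**Remark 13.** The corollary applies to $Y_+=\{0\}$, in which case $S$ is the set of vertices of $D$, that is, of the points at which the supporting functionals form a total set. It also applies to the usual cones of $c_0$, $\ell_1$, $L_1[0,1]$ and $C[0,1]$. In each of these spaces, a linear objective on a compact convex set can have a non-Borel set of strongly proper optimums, although every feasible point is efficient. In $\ell_2$ this is impossible for any pointed closed convex cone, since $V'$ is a quotient of $Y''$ and hence $d=0$. Even there, the strongly proper optimums can form an arc or a Hilbert cube.

For cones which are not normal, the answer depends on the order and not only on the space. In $\ell_1$ take

$$Y_+=\{y:|y_n|\le ny_1\text{ for every }n\ge2\}.$$

Then $Y'_+=\{u\in\ell_\infty:\sum_{n\ge2}n|u_n|\le u_1\}$, so $V$ is a dense subspace of $c_0$ and $d=0$. For this order the sets of strongly proper optimums in Theorem 10 are exactly the $F_{\sigma\delta}$ sets, while for the usual order of $\ell_1$ they are all the coanalytic sets.
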